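# Efficient Repair of Locally Misspecified GMM: A Nonparametric Empirical Bayes Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kline (2026) shows how to correct GMM estimates when $m$ moment conditions carry exchangeable specification errors of order $n^{-1/2}$. His central limit theorem covers linear corrections, and it requires bounded fourth moments and $m^2/n\to0$. I construct a nonlinear correction that is asymptotically normal, with feasible standard errors, even if the specification errors have no moments. In instrumental variables designs with cell instruments, the restriction on the number of moments weakens to $m\log n/n\to0$. The asymptotic variance never exceeds that of Kline's empirical Bayes estimator, and it is strictly smaller unless the specification errors are Gaussian in the limit. For heteroscedastic moment noise that is uncorrelated apart from a common component, I derive the local asymptotic minimax bound and show that the new estimator attains it.

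**Keywords:** Misspecification, exchangeability, empirical Bayes, semiparametric efficiency.

**JEL codes:** C13, C14, C26.

---

The generalized method of moments (GMM) estimates $p$ parameters from $m$ moment conditions. When $m$ is large, it is rarely credible that every condition holds exactly. Andrews, Gentzkow, and Shapiro (2017) describe how violations of order $n^{-1/2}$ shift the limiting distribution of the estimator. Kline (2026) observes that the violations can be learned from the overidentifying restrictions if they are exchangeable. He estimates their mean and variance, forms bias-corrected (BC) and empirical Bayes (EB) estimators, and proves that both are asymptotically normal.

That result has three limitations. The specification errors must have bounded fourth moments, which excludes designs where a few instruments are badly invalid. The number of moments must grow more slowly than $\sqrt n$. Finally, the EB estimator is known to be best only among linear corrections.

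This paper addresses all three with one estimator. I replace the two hyperparameters with the characteristic function of the realized specification errors. For each moment condition I form an estimate of $e^{itb_j}$, where $b_j$ is its specification error. Apart from a negligible truncation, this estimate is exactly unbiased whatever the distribution of the sampling noise. Under exchangeability, any contrast of these estimates across moments is therefore a valid moment condition. Combining the contrasts optimally yields the nonparametric (NP) estimator.

Theorem 1 shows that the NP estimator is asymptotically normal when the specification errors are merely bounded in probability. It allows nonlinear models and correlated, non-Gaussian noise. In the leading instrumental variables example it applies whenever $m\to\infty$ and $m\log n/n\to0$. Proposition 2 shows that NP is at least as precise as EB, and strictly more precise outside the Gaussian case. The ratio of the two variances can be arbitrarily large. Theorem 2 shows that no further improvement is possible when the noise is uncorrelated apart from a common component.

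The closest antecedent is Kline (2026), from whom I take the model and the strategy of conditioning on the order statistics of the specification errors. Andrews, Barnhard, and Carlson (2024) and Chernozhukov et al. (2025) study Bayesian inference under, respectively, rotation-invariant and researcher-specified priors on misspecification. Kolesár et al. (2015) let the number of instruments grow in proportion to $n$. They require homoscedasticity and an orthogonality condition that a nonzero mean violation generally breaks. In Mendelian randomization, Bowden, Davey Smith, and Burgess (2015) remove a mean violation by a linear correction, while Zhao et al. (2020) use robust losses when violations are centered at zero. Jiang and Zhang (2010) fit a related heteroscedastic mixture regression for the purpose of prediction. I am not aware of an earlier efficient estimator in the exchangeable GMM model.

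Several ingredients are borrowed. The unbiased exponential is the Poisson estimator of the simulation literature (Bhanot and Kennedy 1985; Beskos et al. 2006), and its Gaussian counterpart is a standard measurement error correction (Stefanski 1989). Reaching efficiency through a growing list of moments follows Feuerverger and McDunnough (1981) and Newey (1988). With homoscedastic Gaussian noise, the bound reduces to that of adaptive regression (Bickel 1982). I also use sample splitting against many-instruments bias (Angrist and Krueger 1995), the median of means (Nemirovsky and Yudin 1983), and Le Cam's discretized one-step estimator.

The gains have costs. The sample must be divisible into independent batches, whereas Kline's high-level condition on the noise also accommodates time series. The estimator is randomized. Its set of frequencies must grow slowly, and I do not supply a rule for choosing that set in a given sample. All results are asymptotic.

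Section 1 reviews the linear theory. Section 2 states the assumptions and Section 3 gives examples. Section 4 estimates the hyperparameters, and Section 5 defines the estimator and compares it with EB. Section 6 contains the distribution theory and the efficiency bound. Section 7 concludes.

## 1 GMM preliminaries

Let $g:\mathbb R^p\to\mathbb R^m$ be the population moment function, with $p$ fixed. Local misspecification means that $g(\theta_0)=b/\sqrt n$. Write $G$ for the $m\times p$ Jacobian, $G_j'$ for its $j$th row, and $V$ for the variance of the scaled moment noise. Let $Q:=I_m-1_m1_m'/m$. Denote the empirical distribution of $b_1,\dots,b_m$ by $F_m$ and their realized variance by $\sigma^2:=b'Qb/(m-1)$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. A prime denotes transposition and an asterisk conjugate transposition. I write $A\succeq B$ when $A-B$ is positive semidefinite.

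Kline (2026, Theorem 1 and Corollaries 1–2) assumes that $b$ is exchangeable with bounded fourth moments and that $m^2/n\to0$. Under further regularity conditions he proves that $\sqrt n\,V_{EB}^{-1/2}(\hat\theta_{EB}-\theta_0)\overset{d}{\to}N(0,I_p)$, and that $V_{EB}$ can be replaced by an estimate. His Proposition 3 shows that EB is at least as precise as BC and gives a formula equivalent to
$$
z'V_{EB}^{-1}z=\max_{a\in\mathbb R^m:\ a'1_m=0}\left\{2a'Gz-a'(V+\sigma^2I_m)a\right\},\qquad z\in\mathbb R^p.\tag{1}
$$
I take (1) as the definition of $V_{EB}$, whether or not his conditions hold.

Some moment condition is indispensable for linear corrections. Take $p=1$, $V=I_m$, and i.i.d. standard Cauchy specification errors. The leading term of EB then contains $a'b$ with $a=QG/\|QG\|^2$. This variable is Cauchy with scale $\sum_j|a_j|\ge\|a\|^2/\max_j|a_j|$, which diverges under Assumption 3 below.

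## 2 An exchangeable model without moment conditions

**Assumption 1** (Exchangeability). *For each $n$ the vector $b$ is exchangeable, and $b_1=O_p(1)$.*

Assumption 1 permits any fixed marginal distribution. It also permits a vanishing share of the moments to be violated by arbitrary amounts.

Split the sample into $K$ batches and let $\hat g_k(\theta)$ be the sample moment vector in batch $k$. Define
$$
y_k(\theta):=\sqrt n\,\hat g_k(\theta),\qquad e_k(\theta):=\sqrt{n/K}\,\{\hat g_k(\theta)-g(\theta)\},\qquad e_k:=e_k(\theta_0).
$$
The last $K_0:=\lceil K^{2/3}(\log n)^{1/3}\rceil$ batches are *pilot* batches. The first $K_1:=K-K_0$ are *main* batches. In the following assumptions, $C$ is a constant and $\epsilon_n\to0$ is a nonrandom sequence.

**Assumption 2** (Sampling). *As $n\to\infty$, $m\to\infty$, $m/n\to0$, and $K/\log n\to\infty$. Given $b$, the functions $\hat g_k(\cdot)$ are i.i.d. with mean $g(\cdot)$, where $g(\theta_0)=b/\sqrt n$. There are nonrandom $G$ and $V$ such that, almost surely, for all unit vectors $u$ and all $\|\theta-\theta_0\|\le1/C$:*

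*i) $\|g(\theta)-g(\theta_0)-G(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2$.*

*ii) $\|\mathrm{Var}(e_k\mid b)-V\|\le\epsilon_n$ and $E[(u'e_k)^4\mid b]\le C$.*

*iii) $E[(u'e_k(\theta)-u'e_k)^2\mid b]\le C\|\theta-\theta_0\|$.*

The fourth moment in condition (ii) concerns the sampling noise only. That noise need not be independent of $b$. The choice of $K_0$ ensures that $K_0/K\to0$ and $K_0^2/(K\log n)\to\infty$.

**Assumption 3** (Design).

*i) $\lambda_{\min}(V)\ge1/C$ and $\max_j\sum_l|V_{jl}|\le C$.*

*ii) $\|G\|\le C$, $\lambda_{\min}(G'QG)\ge1/C$, and $\gamma_n:=\max_j\|G_j\|\le\epsilon_n$.*

Condition (ii) says that $\theta_0$ remains identified after differencing and that no single moment dominates. Appendix B shows that the conditions of Kline's limit theorem for EB imply Assumption 3.

**Assumption 4** (First stage). *The pilot batches yield estimates $\hat G(\theta)$ and $\hat V(\theta)=\hat V(\theta)'$, with error $\mathrm{err}(\theta):=\|\hat G(\theta)-G\|+\|\hat V(\theta)-V\|$. One of the following holds at every nonrandom $\theta$ with $\|\theta-\theta_0\|\le1/C$:*

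*i) $(\hat G(\theta),\hat V(\theta))$ is independent of $b$, and $\Pr[\mathrm{err}(\theta)>\epsilon_n+C\|\theta-\theta_0\|]\le\epsilon_n$.*

*ii) $\Pr[\mathrm{err}(\theta)>\epsilon_n/\sqrt m+C\|\theta-\theta_0\|\mid b]\le\epsilon_n$.*

Condition (ii) corresponds to Kline's regime, where a first-stage error of order $\sqrt{m/n}$ is $o(m^{-1/2})$. Condition (i) asks only for consistency. It is the condition that applies beyond $m^2/n\to0$.

## 3 Examples

In both examples, $m\to\infty$, $m\log n/n\to0$, and $K=\lceil(n\log n/m)^{1/2}\rceil$. Appendix B verifies Assumptions 2, 3, and 4.i.

**Example 1** (Exclusion violations). A binary instrument $Z$ is interacted with $m$ strata, as in the season-of-birth by state-of-birth design of Kline's application. In stratum $j$,
$$
Y=\alpha_j+\theta_0D+\sqrt{m/n}\;b_jZ+U.
$$
Thus the direct effects are comparable to the standard errors of the stratum reduced forms.

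The $2m$ cell sizes are fixed and lie between $n/(Cm)$ and $Cn/m$. The pairs $(D,U)$ are independent of each other and of $b$, and are identically distributed within cells. In each cell, $E[U]=0$, $\mathrm{Var}(U)\ge1/C$, and $E[D^4+U^4]\le C$. The cell distributions are otherwise unrestricted. The first stages $\pi_j$ satisfy $\pi'Q\pi/m\ge1/C$.

Cut each cell into $K$ equal groups, discarding remainders. Let $\hat\delta_{kj}$ and $\hat\pi_{kj}$ be the differences in the means of $Y$ and $D$ between the two cells of stratum $j$ in batch $k$. The moments are $\hat g_{kj}(\theta)=(\hat\delta_{kj}-\theta\hat\pi_{kj})/\sqrt m$, so $G=-\pi/\sqrt m$ and $V$ is diagonal.

**Example 2** (Nonlinear minimum distance). The data are $Y_i=f(\theta_0)+b/\sqrt n+U_i\in\mathbb R^m$. The known function $f$ has a $C$-Lipschitz Jacobian. The $U_i$ are i.i.d. and independent of $b$, with mean zero, variance $V$, and $\|U_i\|^2\le Cm$. Suppose $V$ and $G=-\nabla f(\theta_0)$ satisfy Assumption 3. Then $\hat g_k(\theta)$ is the batch mean of $Y_i-f(\theta)$. Here the moments may be correlated.

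## 4 Estimating hyperparameters

The hyperparameters are the values of the realized characteristic function
$$
\varphi(t):=\frac1m\sum_{j=1}^me^{itb_j}.
$$
One cannot simply apply a bounded function to the sample moments. The mean of the result depends on the noise distribution, which varies with $j$. A contrast across moments can magnify those differences by a factor of order $\sqrt m$. The following construction removes them.

The *median of means* of a list is obtained by cutting it into $\lceil16\log n\rceil$ equal groups, discarding any remainder, and taking the median of the group averages. Let $\hat c_j(\theta)$ be the median of means of the pilot values $y_{kj}(\theta)$. Independently of everything else, draw i.i.d. Poisson variables $N_1,\dots,N_m$ with mean $\lambda:=K-2K_0$. Define
$$
\Phi_j(t,\theta):=e^{it\hat c_j(\theta)}\prod_{k=1}^{\min(N_j,K_1)}\left(1+\frac{it\{y_{kj}(\theta)-\hat c_j(\theta)\}}{\lambda}\right).\tag{2}
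$$

**Lemma 1.** *If the supply of main batches were unlimited, so that the product in (2) ran to $N_j$, then $E[\Phi_j(t,\theta)\mid b,\hat c_j(\theta)]=\exp\{it\sqrt n\,g_j(\theta)\}$.*

*Proof.* The factors are conditionally independent with mean $x=1+it(\sqrt ng_j-\hat c_j)/\lambda$, and $E[x^{N_j}]=e^{\lambda(x-1)}$. ∎

The truncation binds with vanishing probability. At $\theta_0$ the mean in Lemma 1 is $e^{itb_j}$, which is bounded and exchangeable. Centering at $\hat c_j$ keeps the variance of (2) under control however large $b_j$ is.

For $t>0$, let $\hat\varphi(t,\theta)$ be $m^{-1}\sum_j\Phi_j(t,\theta)$ with its real and imaginary parts rounded to multiples of $m^{-1/2}$. Set $\hat\varphi(0,\theta)=1$ and $\hat\varphi(-t,\theta)=\overline{\hat\varphi(t,\theta)}$.

**Lemma 2.** *Under Assumptions 2 and 3, for fixed $t$ and nonrandom $\theta=\theta_0+O(n^{-1/2})$,*
$$
\hat\varphi(t,\theta)-\varphi(t)=O_p(m^{-1/2}).
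$$

*Proof.* See appendix.

## 5 Nonlinear correction

### 5.1 The estimator

Let $\mathcal T$ be a finite set of nonzero frequencies with $\mathcal T=-\mathcal T$. Stack the $\Phi_j(t,\theta)$, $t\in\mathcal T$, into a vector $\Phi(\theta)$.

The weights come from a Gaussian benchmark. Holding $F_m$ fixed, draw $b_j^\circ$ i.i.d. from $F_m$ and, independently, $\varepsilon^\circ\sim N(0,V)$. Put
$$
X_j^\circ(t):=\exp\{it(b_j^\circ+\varepsilon_j^\circ)+t^2V_{jj}/2\}.
$$
The stacked vector $X^\circ$ has Hermitian covariance matrix $\Omega$ with entries
$$
\Omega_{jl}(t,s)=\varphi(t)\overline{\varphi(s)}\,(e^{tsV_{jl}}-1)+\mathbf 1\{j=l\}\{\varphi(t-s)-\varphi(t)\overline{\varphi(s)}\}e^{tsV_{jj}}.\tag{3}
$$
Let $J$ stack the blocks $it\varphi(t)G$, and let $\mathbf Q$ apply $Q$ at each frequency. With $+$ denoting the Moore–Penrose inverse, define
$$
A:=(\mathbf Q\Omega\mathbf Q)^+,\qquad\mathcal I:=J^*AJ.
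$$

Given a preliminary estimate $\tilde\theta$, let $\vartheta$ be the nearest point of the grid $n^{-1/2}\mathbb Z^p$. Form $\hat J$, $\hat A$, and $\hat{\mathcal I}$ by substituting $\hat\varphi(\cdot,\vartheta)$, $\hat G(\vartheta)$, and $\hat V(\vartheta)$. The NP estimator is
$$
\hat\theta_{NP}:=\vartheta-\frac1{\sqrt n}\,\hat{\mathcal I}^{-1}\hat J^*\hat A\,\Phi(\vartheta).\tag{4}
$$
Conjugation only interchanges $t$ and $-t$, so $\hat{\mathcal I}$ and $\hat\theta_{NP}$ are real. If $\hat{\mathcal I}$ is not positive definite, replace it by $I_p$.

I use the nested frequency sets $\mathcal T_L:=\{\pm l2^{-L}:l=1,\dots,L2^L\}$ and write $\mathcal I_L$ for the corresponding $\mathcal I$.

### 5.2 A preliminary estimator

Any $\sqrt n$-consistent $\tilde\theta$ will do, and it may use all the data. Under Kline's conditions one can take his BC estimator. Outside those conditions, the next result upgrades a crude consistent estimate.

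**Proposition 1.** *Suppose Assumptions 1–3 and 4.i hold. Let $\check\theta$ satisfy $\Pr[\|\check\theta-\theta_0\|\le\delta_n]\to1$ for a known sequence with $\delta_n\to0$, $\sqrt n\delta_n\to\infty$, and $\gamma_n\log(\sqrt n\delta_n)\to0$. Then the recursion (A.4) yields an estimator with $\tilde\theta-\theta_0=O_p(n^{-1/2})$.*

*Proof.* See appendix.

The recursion starts at a low frequency, where (2) is nearly linear over a wide range of $\theta$. It then halves the search radius at each step. In Example 1, the Wald ratio from a single stratum can serve as $\check\theta$.

### 5.3 Variance ordering

Call complex weights $a=(a_j(t))$ a *contrast* if $a_j(-t)=\overline{a_j(t)}$ and $\sum_ja_j(t)=0$ for every $t$. Then $a'X^\circ$ is real with mean zero. Completing the square gives
$$
z'\mathcal Iz=\max_{\text{contrasts }a}\{2a'Jz-E(a'X^\circ)^2\}.\tag{5}
$$
In particular, $\mathcal I_L$ is nondecreasing in $L$. Comparing (5) with (1) yields the following result.

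**Proposition 2.** *Suppose Assumptions 1 and 3 hold and $L_n\to\infty$.*

*(i) $\mathcal I_{L_n}\succeq V_{EB}^{-1}-o_p(1)I_p$.*

*(ii) Suppose also that, in probability, $F_m$ converges weakly to a fixed distribution $F$ and $\sigma^2$ converges to a constant $\sigma_\infty^2\in[0,\infty]$. Unless $F$ is normal with variance $\sigma_\infty^2$, there is a constant $c>0$ such that*
$$
\Pr\left[\mathcal I_{L_n}\succeq V_{EB}^{-1}+cI_p\right]\to1.
$$

*Proof.* See appendix.

Point masses count as normal distributions here. The improvement in part (ii) applies to every linear combination of the parameters and to every $V$ allowed by Assumption 3.

## 6 Distribution theory

### 6.1 Central limit theorem and inference

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\tilde\theta-\theta_0=O_p(n^{-1/2})$. There is a sequence $\bar L_n\to\infty$, determined by $p$, $C$, and the sequences $(m,K,\epsilon_n)$, with the following property. If $\mathcal T=\mathcal T_{L_n}$ for nonrandom $L_n\to\infty$ with $L_n\le\bar L_n$, then*
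$$
\sqrt n\,\hat{\mathcal I}^{1/2}(\hat\theta_{NP}-\theta_0)\overset{d}{\to}N(0,I_p),\qquad\hat{\mathcal I}-\mathcal I\overset{p}{\to}0,\qquad\hat{\mathcal I}^{-1}=O_p(1).
$$
*The normal limit also holds conditionally on the order statistics of $b$, in probability. The same conclusions hold for any fixed $\mathcal T$ such that $\Pr[\max_{t\in\mathcal T}|\varphi(t)|\ge1/2]\to1$.*

*Proof.* See appendix.

The sequence $\bar L_n$ does not depend on the distribution of $b$, and $F_m$ need not converge. Wald intervals based on $\hat{\mathcal I}^{-1}/n$ have correct asymptotic coverage, both unconditionally and given the realized hyperparameters. By Proposition 2, they are asymptotically no longer than intervals based on $V_{EB}/n$.

### 6.2 Efficiency

**Assumption 5** (Limiting design).

*i) $V=\mathrm{diag}(v_1,\dots,v_m)+\tau_n1_m1_m'/m$, with $v_j\ge1/C$ and $\tau_n\ge0$.*

*ii) The empirical distribution of $(\sqrt mG_j,v_j)$ converges weakly, together with its second moments, to the law of a pair $(\Gamma,v)$.*

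*iii) $F_m$ converges weakly in probability to a fixed distribution $F$.*

Condition (i) holds in Example 1. It also describes the covariance in Kline's simulation design, where the common component comes from a shared omitted cell. The distribution $F$ is arbitrary, and $\Gamma$ may depend on $v$ in any way.

Draw $B\sim F$ and $\xi\sim N(0,1)$, independent of each other and of $(\Gamma,v)$, and set $r=B+\sqrt v\,\xi$. Let $\phi_v$ be the $N(0,v)$ density and $p_v(r):=\int\phi_v(r-x)\,dF(x)$. Define
$$
\rho:=-\partial_r\log p_v(r)=\frac{r-E[B\mid r,v]}{v},\qquad u_x:=\frac{\phi_v(r-x)}{p_v(r)}-1.
$$
The location score $\rho$ subtracts a posterior mean where EB subtracts a linear prediction. The function $u_x$ is the score for adding mass to $F$ at $x$. Let $\mathcal N$ be the closed linear span of $\{u_x:x\in\mathbb R\}$ in $L^2$, let $P_{\mathcal N}$ be the projection onto it, and put
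$$
\mathcal I_\star:=\mathrm{Var}\{\Gamma\rho-P_{\mathcal N}(\Gamma\rho)\}.
$$

The lower bound is stated in a submodel that favors competing estimators. In it, $g$ is affine, $G$ and $V$ are known, and $e_k(\theta)=e_k\sim N(0,V)$ independently of $b$. Fix $\theta_\star$. For $h\in\mathbb R^p$ and a finitely supported nonnegative measure $\nu$, let $E_{h,\nu}$ denote expectation when $\theta_0=\theta_\star+h/\sqrt n$ and the $b_j$ are i.i.d. from $F+m^{-1/2}\{\nu-\nu(\mathbb R)F\}$.

**Theorem 2.** *Suppose Assumptions 3 and 5 hold.*

*(i) $\mathcal I_\star$ is positive definite, and $\mathcal I_{L_n}\overset{p}{\to}\mathcal I_\star$ whenever $L_n\to\infty$. Hence, under the conditions of Theorem 1 with $L_n\to\infty$,*
$$
\sqrt n(\hat\theta_{NP}-\theta_0)\overset{d}{\to}N(0,\mathcal I_\star^{-1}).
$$

*(ii) Let $\ell\ge0$ be a bounded, continuous, symmetric, quasiconvex loss. Every sequence of possibly randomized estimators $\hat\theta$ satisfies*
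$$
\sup_{\mathcal A}\ \liminf_{n\to\infty}\ \max_{(h,\nu)\in\mathcal A}E_{h,\nu}\,\ell\big(\sqrt n(\hat\theta-\theta_0)\big)\ \ge\ E\,\ell\big(N(0,\mathcal I_\star^{-1})\big),
$$
*where the supremum is over finite sets $\mathcal A$.*

*Proof.* See appendix.

Part (i) applies under each $(h,\nu)$, so the NP estimator attains the bound in part (ii). It does so without knowing $F$, $G$, or $V$, and it has the same limit when the noise is not Gaussian.

*Remark 1* (Size of the gain). Suppose $E[\Gamma\mid v]$ is constant. The appendix shows that $\rho\in\mathcal N$, and $(\Gamma-E\Gamma)\rho$ is orthogonal to $\mathcal N$. Therefore
$$
\mathcal I_\star=E\big[(\Gamma-E\Gamma)(\Gamma-E\Gamma)'\rho^2\big].
$$
For instance, let $V=I_m$, and let the $b_j$ be i.i.d., equal to zero with probability $0.9$ and $N(0,s^2)$ otherwise. The EB precision tends to $\mathrm{Var}(\Gamma)/(1+s^2/10)$, which vanishes as $s\to\infty$. The NP precision is $\mathrm{Var}(\Gamma)E[\rho^2]$, and $\liminf_{s\to\infty}E[\rho^2]\ge0.9$ by Fatou's lemma.

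The results take a simple form in the instrumental variables example, where no high-level conditions remain.

**Corollary 1.** *In Example 1, suppose Assumption 1 holds, $m\to\infty$, and $m\log n/n\to0$. With the first-stage and preliminary estimates of Appendix B, the conclusions of Theorem 1 and Proposition 2 hold. If Assumptions 5.ii and 5.iii also hold, so do those of Theorem 2.*

*Proof.* See Appendix B.

## 7 Conclusion

Exchangeability restricts the entire distribution of the specification errors. Using all of those restrictions removes the need for moment conditions on the errors and lowers the asymptotic variance. Estimating the weights on separate data allows nearly as many moments as observations.

Two questions remain open. Under general correlation in the noise, the NP estimator is valid and at least as precise as EB, but I have not shown it to be efficient. A data-driven choice of frequencies, together with evidence on finite-sample performance, would also be needed before routine use.

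## A Proofs

### Notation and preliminary bounds

From here on, $C$ is a generic constant. It may depend on $p$, on the constants in the assumptions, and on any frequencies held fixed. The symbol $\odot$ denotes the entrywise product, and scalar functions act entrywise on vectors.

A *configuration* is a model satisfying Assumptions 2–4 in which $b$ is a uniformly random permutation of a fixed vector. That vector is unrestricted. Conditioning on the order statistics of $b$ produces a configuration. Within one, $\varphi$ is nonrandom, and the variance formula for sampling without replacement gives
$$
E\Big|\sum_ja_j\Big\{f(b_j)-\int f\,dF_m\Big\}\Big|^2\le2\|a\|^2\qquad\text{for }a\in\mathbb C^m,\ |f|\le1.\tag{A.1}
$$
Assumption 1 implies
$$
\limsup_{n}E[1-\mathrm{Re}\,\varphi(t)]=\limsup_nE[1-\cos tb_1]\le\limsup_nE\min(2,|tb_1|)\to0\quad\text{as }t\to0.\tag{A.2}
$$
The last bound is monotone in $|t|$, so $\varphi(t_n)\overset p\to1$ for every $t_n\to0$.

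Consider $M\ge\lceil16\log n\rceil$ i.i.d. variables with variance $s^2$. By Chebyshev's inequality, each group average misses the mean by more than twice its standard deviation with probability at most $1/4$. Hoeffding's inequality then gives
$$
\Pr\left[|\text{median of means}-\text{mean}|>Cs\sqrt{\log n/M}\right]\le n^{-2}.\tag{A.3}
$$

I use two standard limit theorems.

* **Combinatorial CLT** (Bolthausen 1984). Let $(h_{jl})$ be a real $m\times m$ matrix with zero row and column sums and $s^2=\sum h_{jl}^2/(m-1)>0$. For a uniform permutation $\pi$, the Kolmogorov distance between $s^{-1}\sum_jh_{j\pi(j)}$ and $N(0,1)$ is at most $C\sum|h_{jl}|^3/(ms^3)$. It is therefore at most $C\max|h_{jl}|/s$.
* **Martingale CLT** (Hall and Heyde 1980, Corollary 3.1 and the remarks following it). Suppose the conditional variances of a martingale difference array sum to $s^2+o_p(1)$ for a constant $s^2$, and its fourth moments sum to $o(1)$. Then its sum converges to $N(0,s^2)$.

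For a sequence $\xi=(\xi_k)$ of random vectors in $\mathbb C^m$, write
$$
\mathcal P_k(\xi):=(1_m+\xi_1)\odot\cdots\odot(1_m+\xi_k),\qquad|\xi_k|_\circ^2:=\sup_{\|a\|=1}E|a'\xi_k|^2,\qquad[\xi]^2:=\sum_k|\xi_k|_\circ^2.
$$

**Lemma A.1** (Stability of products). *If the pairs $(\xi_k,\tilde\xi_k)$ are independent across $k$ with mean zero, then for all $k$ and $a\in\mathbb C^m$,*
$$
E|a'\{\mathcal P_k(\xi)-\mathcal P_k(\tilde\xi)\}|^2\le2\exp\{2[\xi]^2+[\tilde\xi]^2\}\,[\xi-\tilde\xi]^2\,\|a\|^2.
$$

*Proof.* Let $D_k=\mathcal P_k(\xi)-\mathcal P_k(\tilde\xi)$. Then
$$
D_k=D_{k-1}+D_{k-1}\odot\xi_k+\mathcal P_{k-1}(\tilde\xi)\odot(\xi_k-\tilde\xi_k).
$$
The last two terms have mean zero given the past. Each entry of $D_{k-1}$ has second moment at most $|D_{k-1}|_\circ^2$. Each entry of $\mathcal P_{k-1}(\tilde\xi)$ has second moment at most $e^{[\tilde\xi]^2}$. Hence
$$
|D_k|_\circ^2\le(1+2|\xi_k|_\circ^2)|D_{k-1}|_\circ^2+2e^{[\tilde\xi]^2}|\xi_k-\tilde\xi_k|_\circ^2.
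$$
Iterating from $D_0=0$ proves the claim. ∎

Define $\Psi_k(t):=\mathcal P_k(\tilde\xi)$ with $\tilde\xi_k=ite_k/\sqrt K$, and $X_k(t):=e^{itb}\odot\Psi_k(t)$. I drop the index $k$ when $k=K_1$. Comparing with the zero sequence in Lemma A.1 gives $E[|a'(\Psi(t)-1_m)|^2\mid b]\le C\|a\|^2$.

**Lemma A.2** (The Poisson product). *Suppose Assumptions 2 and 3 hold. Let $\theta$ be nonrandom and in the neighborhood of Assumption 2, and put $\beta=\sqrt ng(\theta)$. Let $E_\bullet$ condition on $b$ and the pilot batches. For large $n$ there is an event $\mathcal E(\theta)$, with $\Pr[\mathcal E(\theta)^c\mid b]\le2/n$, such that for bounded $t$ and any $a$ determined by $b$ and the pilot batches:*

*(i) $E_\bullet\big[|a'\{\Phi(t,\theta)-e^{it\beta}\}|^2\mathbf 1_{\mathcal E(\theta)}\big]\le Ct^2\|a\|^2$.*

*(ii) If $\theta-\theta_0\to0$, then $E_\bullet\big[|a'\{\Phi(t,\theta)-e^{it\beta}\odot\Psi(t)\}|^2\mathbf 1_{\mathcal E(\theta)}\big]\le o(1)\|a\|^2$.*

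*Proof.* **The event.** Put $d_j=\hat c_j(\theta)-\beta_j$. Let $\mathcal E(\theta)$ be the event that
$$
\max_jd_j^2\le CK\log n/K_0\qquad\text{and}\qquad\max_j|N_j-\lambda|\le K_0.
$$
Since $y_{kj}(\theta)$ has conditional variance at most $CK$, the first inequality fails with probability at most $m/n^2$ by (A.3). The Poisson tail bound shows that the second fails with probability at most $2m\exp(-K_0^2/2K)\le1/n$. On the event, $\max_jd_j^2/K=o(1)$ and $K-3K_0\le N_j\le K_1$.

**Factorization.** Substitute $y_k(\theta)=\beta+\sqrt Ke_k(\theta)$ in (2). On the event, $\Phi(t,\theta)=e^{it\beta}\odot\omega\odot\mathcal P_{K_1}(\xi)$, where
$$
\omega_j=e^{itd_j}\Big(1-\frac{itd_j}\lambda\Big)^{N_j},\qquad\xi_{kj}=\mathbf 1\{k\le N_j\}\frac{it\sqrt K\,e_{kj}(\theta)}{\lambda-itd_j}.
$$
Under $E_\bullet$ the $\omega_j$ are independent with mean one. Their variances are $e^{t^2d_j^2/\lambda}-1$, which is $t^2o(1)$ under the bound on $d_j$. Conditioning also on the $N_j$, the $\xi_k$ are independent with mean zero, and $[\xi]^2\le Ct^2$.

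**Part (i).** Write $\omega\odot\mathcal P_{K_1}(\xi)-1_m=\omega\odot\{\mathcal P_{K_1}(\xi)-1_m\}+(\omega-1_m)$. By Lemma A.1, the first term contributes at most $Ct^2\sum_j|a_j|^2E_\bullet|\omega_j|^2$. By independence, the second contributes $t^2o(1)\|a\|^2$.

**Part (ii).** For $k\le K-3K_0$ all the indicators in $\xi_k$ equal one, and $\max_j|K/(\lambda-itd_j)-1|=o(1)$. Assumption 2.iii therefore gives $|\xi_k-\tilde\xi_k|_\circ^2=o(1/K)$. The other $2K_0$ terms are each $O(1/K)$. Thus $[\xi-\tilde\xi]^2=o(1)$. Now write
$$
\omega\odot\mathcal P_{K_1}(\xi)-\Psi=\omega\odot\{\mathcal P_{K_1}(\xi)-\Psi\}+(\omega-1_m)\odot(\Psi-1_m)+(\omega-1_m).
$$
Lemma A.1 and the variance of $\omega_j$ show that each term contributes $o(1)\|a\|^2$. ∎

**Lemma A.3** (The weights). *Fix $\mathcal T$ and suppose Assumption 3 holds. Uniformly in $F_m$:*

*(i) The eigenvalues of $\Omega$ lie in $[1/C,C]$. So do those of $\mathcal I$ if $\max_{t\in\mathcal T}|\varphi(t)|\ge1/2$.*

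*(ii) The map $(\varphi,G,V)\mapsto(AJ,\mathcal I)$ is $C$-Lipschitz within distance $1/C$ of the true values.*

*(iii) $\|AJ\|\le C$, and the largest entry of $AJ$ tends to zero.*

*Proof.* Schur's inequality $\|M_1\odot M_2\|\le\|M_1\|\|M_2\|$ applies term by term to the power series of the matrix $(e^{tsV_{jl}}-1)_{j,l}$. It shows that $\Omega$ is bounded and locally Lipschitz in $(\varphi,V)$.

For the lower bound, take $c>0$ with $V\succeq cI_m$. Write $\varepsilon^\circ=\varepsilon^\dagger+\sqrt c\,\zeta$, with $\zeta\sim N(0,I_m)$ independent of $\varepsilon^\dagger$. Given $(b^\circ,\varepsilon^\dagger)$, the covariance of $X^\circ$ is block diagonal in $j$. Block $j$ is $D_jSD_j^*$, where $D_j$ is diagonal with entries of modulus at least one and
$$
S=(e^{cts}-1)_{t,s\in\mathcal T}=\sum_{q\ge1}\frac{c^q}{q!}(t^qs^q)_{t,s\in\mathcal T}.
$$
The frequencies are distinct and nonzero, so the Vandermonde determinant shows that $S$ is positive definite. The law of total variance gives $\Omega\succeq\lambda_{\min}(S)I$.

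It follows that $z'\mathcal Iz$ is within constant factors of $\|\mathbf QJz\|^2=\sum_tt^2|\varphi(t)|^2z'G'QGz$. This proves (i). Part (ii) follows because $A$ is the ordinary inverse of $\mathbf Q\Omega\mathbf Q$ on the fixed range of $\mathbf Q$.

For (iii), the matrix $M=\mathbf Q\Omega\mathbf Q$ has bounded absolute row sums and spectrum in $\{0\}\cup[1/C,C]$. Given $\eta>0$, Weierstrass's theorem supplies a polynomial $P$, not depending on $n$, with $\|A-P(M)\|\le\eta$. Therefore $\|Ax\|_\infty\le C_\eta\|x\|_\infty+\eta\|x\|$ for all $x$. The columns of $J$ have bounded norm and entries of order $\gamma_n\to0$. ∎

**Lemma A.4** (Normality of contrasts). *Fix $\mathcal T$. Along any sequence of configurations, let $a$ be nonrandom contrasts with $\|a\|\le C$ and $\|a\|_\infty\to0$. Then*
$$
E\exp(ia'X)-\exp\{-E(a'X^\circ)^2/2\}\to0.
$$

*Proof.* Put $\alpha_j=\sum_t|a_j(t)|$. Telescoping the products gives $a'X=S_b+S_e$, where
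$$
S_b=\sum_{j,t}a_j(t)e^{itb_j},\qquad S_e=\frac1{\sqrt K}\sum_{k=1}^{K_1}w_k'e_k,\qquad w_{kj}=\sum_tit\,a_j(t)X_{k-1,j}(t).
$$
All three quantities are real.

**The specification piece.** Apply the combinatorial CLT with $h_{jl}=\sum_ta_j(t)\{e^{itb_{(l)}}-\varphi(t)\}$, where $b_{(l)}$ are the order statistics. Here $\max|h_{jl}|\to0$, and the variance is
$$
s_b^2=\frac m{m-1}\sum_{j,t,s}a_j(t)\overline{a_j(s)}\{\varphi(t-s)-\varphi(t)\overline{\varphi(s)}\}\le C.
$$
Hence $Ee^{iS_b}-e^{-s_b^2/2}\to0$. Along subsequences with $s_b\to0$ this holds trivially.

**Product moments.** Take $q\le4$ indices $j_1,\dots,j_q$, not necessarily distinct, and frequencies $t_1,\dots,t_q$. Assumption 2.ii gives
$$
E\Big[\prod_{r=1}^q\Big(1+\frac{it_re_{kj_r}}{\sqrt K}\Big)\Bigm|b\Big]=1-\frac1K\sum_{r<r'}t_rt_{r'}V_{j_rj_{r'}}+O\Big(\frac{\epsilon_n}K+K^{-3/2}\Big).
$$
Sampling at most four entries with and without replacement differ by $O(1/m)$ in total variation. Therefore, uniformly in the indices and in $k$,
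$$
E\prod_rX_{k,j_r}(t_r)=E\Big[\prod_re^{it_rb^\circ_{j_r}}\Big]\exp\Big(-\frac kK\sum_{r<r'}t_rt_{r'}V_{j_rj_{r'}}\Big)+o(1).\tag{$*$}
$$
The conditional calculation also gives $E[|X_{kj}(t)|^4\mid b]\le C$, and hence $E[\|w_k\|^4\mid b]\le C$.

**The noise piece.** Given $b$, $S_e$ is a martingale. The fourth moments of its increments sum to at most $C/K$ by Assumption 2.ii. Its conditional variances sum to $U+o_p(1)$, where
$$
U=\frac1K\sum_kw_k'Vw_k=\frac1K\sum_k\sum_{j,l,t,s}ts\,V_{jl}\,a_j(t)\overline{a_l(s)}\,X_{k-1,j}(t)X_{k-1,l}(-s).
$$
By $(*)$, the covariance of $X_{kj}(t)X_{kl}(-s)$ with $X_{kj'}(t')X_{kl'}(-s')$ is at most
$$
C\big(|V_{jj'}|+|V_{jl'}|+|V_{lj'}|+|V_{ll'}|\big)+o(1)
$$
in modulus. Indeed, if $\{j,l\}$ and $\{j',l'\}$ are disjoint, the first factor in $(*)$ splits and only these four entries link the two pairs. If the sets overlap, one of the four entries is a diagonal entry of $V$, and the bound is trivial.

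Let $\varpi_j=\alpha_j\sum_l|V_{jl}|\alpha_l$. The row-sum bound gives $\sum_j\varpi_j\le C$ and $\max_j\varpi_j\to0$. Uniformly in $k$, then,
$$
\mathrm{Var}(w_k'Vw_k)\le C\sum_{j,j'}\varpi_j\varpi_{j'}|V_{jj'}|+o(1)\le C\max_j\varpi_j+o(1)\to0.
$$
Thus $U-s_e^2\overset p\to0$, where $s_e^2:=EU\le C$. Applying the martingale CLT given $b$, along subsequences on which $s_e^2$ converges, yields $E[e^{iS_e}\mid b]-e^{-s_e^2/2}\overset p\to0$.

**Combining.** Since $S_b$ is a function of $b$, $Ee^{ia'X}-e^{-(s_b^2+s_e^2)/2}\to0$. Use $(*)$ with $q=2$ and the identity $\int_0^1ye^{xy}dx=e^y-1$ to obtain
$$
s_e^2=\sum_{j,l,t,s}a_j(t)\overline{a_l(s)}\,E\big[e^{itb_j^\circ-isb_l^\circ}\big](e^{tsV_{jl}}-1)+o(1).
$$
Comparison with (3) shows that $s_b^2+s_e^2=E(a'X^\circ)^2+o(1)$. ∎

### Proof of Lemma 2

Assumption 2.i gives $\|\beta-b\|=O(1)$, so $|m^{-1}\sum_j(e^{it\beta_j}-e^{itb_j})|=O(m^{-1/2})$. Apply Lemma A.2(i) with $a=1_m/m$. Rounding adds an error of at most $m^{-1/2}$. ∎

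### Proof of Proposition 1

**The recursion.** Let $\bar l=\lceil\log_2(2\sqrt n\delta_n)\rceil$. Let $[\cdot]_l$ round to the grid $2^l(4\sqrt{np})^{-1}\mathbb Z^p$, which moves a point by at most $2^l/(8\sqrt n)$. Set
$$
\vartheta_{\bar l}=[\check\theta]_{\bar l},\qquad\hat G=\hat G(\vartheta_{\bar l}),\qquad\hat R=(\hat G'Q\hat G)^+\hat G'Q,\qquad t_l=\min(2^{-l/2},\bar l\,2^{-l}).
$$
For $l=\bar l,\dots,1$, let $\hat h_l$ be the projection of $\hat R\,\mathrm{Im}\,\Phi(t_l,\vartheta_l)/t_l$ onto the ball of radius $2^l$ about the origin. Define
$$
\vartheta_{l-1}=[\vartheta_l-\hat h_l/\sqrt n]_{l-1},\qquad\tilde\theta=\vartheta_0.\tag{A.4}
$$

Write $h_l=\sqrt n(\vartheta_l-\theta_0)$. With probability tending to one, $\|h_{\bar l}\|\le2^{\bar l}$. Say that step $l$ *fails* if $\|h_l\|\le2^l$ but $\|\hat h_l-h_l\|>2^l/4$. If $\|h_l\|\le2^l$ and step $l$ does not fail, then $\|h_{l-1}\|\le2^{l-1}$. In all cases, step $l$ moves $h$ by at most $2^{l+1}$. Consequently, if no step above $l_0$ fails, $\|h_0\|\le5\cdot2^{l_0}$. It suffices to show that the limiting probability of a failure above $l_0$ vanishes as $l_0\to\infty$.

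**Reduction to nonrandom points.** At level $l$, at most $C$ grid points satisfy $\|h\|\le2^l$. By a union bound, I may treat the pair $(\vartheta_{\bar l},\vartheta_l)$ as nonrandom at the cost of a constant factor. The events $\mathcal E(\cdot)$ hold at all these points, at every level, with probability at least $1-C\bar l/n$.

At a nonrandom $\vartheta_{\bar l}$, the matrix $\hat R$ is a function of the pilot batches that is independent of $b$. It satisfies $\hat R1_m=0$ and $\hat RG-I_p=o_p(1)$. Also, $\|\hat R\|\le C$ with probability tending to one, and I work on that event.

**The error at one step.** Drop the subscript $l$ on $t$ and $h$. Projection cannot increase the distance to $h$. Before projection, the error is
$$
\frac{\hat R\,\mathrm{Im}(\Phi-e^{it\beta})}t+\frac{\hat R\sin tb}t+\hat R\Big\{\frac{\sin t\beta-\sin tb}t-Gh\Big\}+(\hat RG-I_p)h.
$$
By Lemma A.2(i) and (A.1), the first two terms have second moments at most $C/t^2$ on the events above. The probability that their sum exceeds $2^l/8$ in norm is at most $C/(t2^l)^2\le C(2^{-l}+\bar l^{-2})$. These probabilities sum over $l_0<l\le\bar l$ to at most $C(2^{-l_0}+1/\bar l)$.

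For the third term, use $\|\beta-b-Gh\|\le C\delta_n\|h\|$, $|1-\cos x|\le\min(2,|x|)$, and $t|G_j'h|\le\bar l\gamma_n$. Simultaneously for all $l>l_0$, its norm is at most $C\|h\|(\delta_n+\bar l\gamma_n+W)$, where
$$
W^2=\sum_j\|G_j\|^2\min(4,2^{-l_0}b_j^2).
$$
By Assumption 1, $\limsup_nEW^2\to0$ as $l_0\to\infty$. The fourth term is $o_p(1)\|h\|$, also simultaneously in $l$. Hence the last two terms together are below $2^l/8$ at every $l>l_0$, with limiting probability that tends to one as $l_0\to\infty$. ∎

### Proof of Proposition 2

Fix a unit vector $z$. All remainders below are uniform in $z$. Let $a$ be the maximizer in (1). Its first-order condition is $Q(V+\sigma^2I_m)a=QGz$. This implies
$$
\frac1{C(1+\sigma^2)}\le\|a\|\le C,\qquad a'Gz=a'Va+\sigma^2\|a\|^2.
$$
Put $t=2^{-L_n}$. By (A.2), $\eta_n:=t+1-\mathrm{Re}\,\varphi(t)\overset p\to0$. Expectations below are taken in the Gaussian benchmark.

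**Part (i).** In (5), choose the contrast that produces $\psi=a'\,\mathrm{Im}\,X^\circ(t)/t$. Its linear term is $2\,\mathrm{Re}\,\varphi(t)\,a'Gz$. Given $b^\circ$, the mean of $\psi$ is $a'\sin(tb^\circ)/t$. Because $\sin(tx)/t$ is 1-Lipschitz, this mean has variance at most $\sigma^2\|a\|^2$.

The conditional covariance of $\mathrm{Im}\,X_j^\circ(t)/t$ and $\mathrm{Im}\,X_l^\circ(t)/t$ is
$$
t^{-2}\big\{\cos tb_j^\circ\cos tb_l^\circ\,\sinh(t^2V_{jl})+\sin tb_j^\circ\sin tb_l^\circ\,(\cosh(t^2V_{jl})-1)\big\}.
$$
Since $0\le1-\cos x\cos y\le2-\cos x-\cos y$, its expectation is $V_{jl}+O(\eta_n|V_{jl}|)$. Thus $E\psi^2\le a'(V+\sigma^2I_m)a+C\eta_n$, with $C$ free of $L_n$. The objective in (5) is therefore at least $z'V_{EB}^{-1}z-C\eta_n$.

**Part (ii).** If $\sigma_\infty^2=\infty$, then $V_{EB}^{-1}\overset p\to0$. Choose a fixed $L$ at which the characteristic function $\varphi_F$ of $F$ satisfies $|\varphi_F(2^{-L})|>1/2$. Lemma A.3 gives $\mathcal I_{L_n}\succeq\mathcal I_L\succeq I_p/C$ with probability tending to one, which proves the claim.

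Now let $\sigma_\infty^2<\infty$. Weak convergence with bounded variances implies bounded second moments. Hence $F$ has a mean $\mu_F$, and integrals of continuous functions of linear growth converge. Define
$$
\kappa(s)=is\sigma_\infty^2\varphi_F(s)-\int(x-\mu_F)e^{isx}\,dF(x).
$$
If $\kappa$ vanished identically, $\varphi_F$ would solve $d\varphi_F/ds=(i\mu_F-s\sigma_\infty^2)\varphi_F$, and $F$ would be $N(\mu_F,\sigma_\infty^2)$. By continuity and symmetry, $\kappa(s)\neq0$ at some dyadic rational $s>0$. This $s$ belongs to $\mathcal T_{L_n}$ for large $n$.

Given $b^\circ$, the covariance (without conjugation) of $\mathrm{Im}\,X_j^\circ(t)/t$ and $X_l^\circ(s)$ equals
$$
\frac{e^{isb_l^\circ}}{2it}\big\{e^{itb_j^\circ}(e^{-tsV_{jl}}-1)-e^{-itb_j^\circ}(e^{tsV_{jl}}-1)\big\}=isV_{jl}\,e^{isb_l^\circ}\cos tb_j^\circ+O(t|V_{jl}|).
$$
Add the covariance of the conditional means and use $|\sin(tx)/t-x|\le tx^2$. This gives
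$$
E[\psi\cdot a'X^\circ(s)]=is\varphi_F(s)\,a'Va+\|a\|^2\int(x-\mu_F)e^{isx}dF(x)+o_p(1).
$$
Now add $\mathrm{Re}\{\zeta a'X^\circ(s)\}$ to $\psi$, for a fixed $\zeta\in\mathbb C$. The linear term in (5) rises by $2\,\mathrm{Re}\{\zeta is\varphi(s)\}a'Gz$. Using $a'Gz=a'Va+\sigma^2\|a\|^2$, the objective rises by at least
$$
\|a\|^2\big[2\,\mathrm{Re}\{\zeta\kappa(s)\}-C|\zeta|^2\big]-o_p(1).
$$
Taking $\zeta=\overline{\kappa(s)}/C$ completes the proof. ∎

### Proof of Theorem 1

In the first two steps, fix $\mathcal T$ and take any sequence of configurations with $\max_{t\in\mathcal T}|\varphi(t)|\ge1/2$. Put $Z_n=-\mathcal I^{-1/2}J^*AX$. Since $J^*A\Omega AJ=\mathcal I$, Lemmas A.3 and A.4 give $Z_n\overset d\to N(0,I_p)$.

**Linearization.** Let $\vartheta=\theta_0+h/\sqrt n$ be nonrandom with $h$ bounded. Put $\Delta=\beta-b$, so that $\|\Delta-Gh\|=O(n^{-1/2})$, $\|\Delta\|\le C$, and $\|\Delta\|_\infty\to0$. Let $a\in\mathbb C^m$ be a function of the pilot batches that is independent of $b$, with $\|a\|\le1$. The batches are independent given $b$, so $a$ is independent of $b$ and the main batches jointly.

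By Lemma A.2(ii),
$$
a'\Phi(t,\vartheta)=a'X(t)+a'(e^{it\beta}-e^{itb})+a'\{(e^{it\beta}-e^{itb})\odot(\Psi(t)-1_m)\}+o_p(1).
$$
The third term has second moment at most $C\|\Delta\|_\infty^2$. By Taylor's theorem, the second term is
$$
it\sum_ja_je^{itb_j}G_j'h+O(\|\Delta\|_\infty\|\Delta\|+n^{-1/2}).
$$
By (A.1), replacing $e^{itb_j}$ with $\varphi(t)$ in this sum costs $O_p(\gamma_n)$. Therefore
$$
a'\Phi(t,\vartheta)=a'X(t)+it\varphi(t)a'Gh+o_p(1).\tag{A.5}
$$
If also $a'1_m=0$, then (A.1) and Lemma A.1 give
$$
E[|a'X(t)|^2\mid a]\le C\|a\|^2.\tag{A.6}
$$

**Estimated weights.** The weights use $\hat\varphi$ at finitely many frequencies. By Lemma 2 and the rounding, these estimates lie, with arbitrarily high probability, in a nonrandom set of bounded cardinality whose elements are within $O(m^{-1/2})$ of $\varphi$. By a union bound, it suffices to treat $\hat\varphi$ as a nonrandom sequence of this kind.

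Under Assumption 4.i, the matrix $\hat J^*\hat A$ is then a function of the pilot batches that is independent of $b$. Its rows are contrasts. Lemma A.3(ii) gives $\|\hat J^*\hat A-J^*A\|=o_p(1)$ and $\hat{\mathcal I}-\mathcal I=o_p(1)$. Apply (A.5) to the rows of $\hat J^*\hat A$, and then (A.6) to the rows of the difference, to obtain
$$
\hat J^*\hat A\,\Phi(\vartheta)=J^*AX+\mathcal Ih+o_p(1).
$$

Under Assumption 4.ii, first replace $(\hat G,\hat V)$ by $(G,V)$. This changes the weights by $o_p(m^{-1/2})$, while $\|\Phi(\vartheta)\|=O_p(\sqrt m)$ by Lemma A.2(i). The same expansion follows.

Substituting in (4), the term $h$ cancels:
$$
\|\sqrt n\,\hat{\mathcal I}^{1/2}(\hat\theta_{NP}-\theta_0)-Z_n\|+\|\hat{\mathcal I}-\mathcal I\|=o_p(1).\tag{A.7}
$$
For fixed $R$, boundedly many grid points $\vartheta$ lie within $R/\sqrt n$ of $\theta_0$, and $Z_n$ is the same for all of them. Thus the maximum of the left side of (A.7) over these points is $o_p(1)$.

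**Growing frequency sets.** Let $M_n(L)$ be that maximum when $\mathcal T=\mathcal T_L$ and $R=L$. Let $d_{BL}$ be the bounded Lipschitz distance between laws. Define
$$
\chi_n(L)=\sup\big\{E\min(1,M_n(L))+d_{BL}(Z_n,N(0,I_p))\big\}.
$$
The supremum is over all configurations at sample size $n$ that have the given $(p,C,m,K,\epsilon_n)$ and satisfy $|\varphi(2^{-L})|\ge1/2$. The preceding steps hold along every sequence of such configurations, so $\chi_n(L)\to0$ for each $L$. Choose $\bar L_n\to\infty$ with $\max_{L\le\bar L_n}\chi_n(L)\to0$.

Return to the original model and condition on the order statistics. By (A.2), $|\varphi(2^{-L_n})|\ge1/2$ with probability tending to one. Also $\Pr[\sqrt n\|\vartheta-\theta_0\|>L_n]\to0$, so the conditional probability of this event vanishes in probability. This proves the conditional normal limit and $\hat{\mathcal I}-\mathcal I\overset p\to0$. Bounded convergence gives the unconditional limit.

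Finally, by (A.2) and Lemma A.3, a fixed $L$ can be chosen so that $\mathcal I_{L_n}\succeq\mathcal I_L\succeq I_p/C_L$ with limiting probability arbitrarily close to one. Hence $\hat{\mathcal I}^{-1}=O_p(1)$. For fixed $\mathcal T$, use the same argument and let only $R$ grow. ∎

### Proof of Theorem 2

I first record properties of the mixture densities. They hold for $v$ in a compact subinterval of $(0,\infty)$, uniformly over distributions with $F([-M,M])\ge1/2$ for a given $M$.

The inequality $p_v(r)\ge\phi_v(|r|+M)/2$ gives $1+u_x\le C_xe^{C_x|r|}$. Hence $E[(1+u_x)^4\mid v]=\int\phi_v(r-x)(1+u_x)^3dr$ is bounded. Jensen's inequality gives $E[\rho^4\mid v]\le3/v^2$. When $F$ converges weakly and $v$ converges, $\rho$ and $u_x$ converge pointwise and $p_v$ converges in $L^1$. The conditional second moments of $\rho$ and any finite set of $u_x$ are therefore jointly continuous in $(F,v)$.

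As in Jiang and Zhang (2009), Jensen's inequality also gives
$$
\exp\{E[(r-B)^2\mid r,v]/2v\}\le E[e^{(r-B)^2/2v}\mid r,v]=\{\sqrt{2\pi v}\,p_v(r)\}^{-1}.
$$
Thus $E[(r-B)^2\mid r,v]\le C(1+r^2)$. Differentiating under the integral,
$$
|\partial_r\log p_v(r)|\le C(1+|r|),\qquad|\partial_v\log p_v(r)|\le C(1+r^2).\tag{A.8}
$$

Put $Y(t)=e^{itr+vt^2/2}-\varphi_F(t)$. Integration by parts and direct integration, respectively, give
$$
E[\rho Y(t)\mid\Gamma,v]=it\varphi_F(t),\qquad E[u_xY(t)\mid\Gamma,v]=e^{itx}-\varphi_F(t).\tag{A.9}
$$

Let $\mathcal H$ be the space of real square-integrable functions of $(\Gamma,v,r)$ with mean zero given $(\Gamma,v)$. Let $\mathcal S\subset\mathcal H$ be the closed span of the real and imaginary parts of $\alpha(\Gamma,v)Y(t)$. Here $t$ ranges over dyadic rationals, and $\alpha$ over bounded continuous functions with mean zero. The next lemma shows that contrasts miss no information.

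**Lemma A.5** (Completeness of contrasts). *$\mathcal N$ is the orthogonal complement of $\mathcal S$ in $\mathcal H$. In particular, $\rho\in\mathcal N$.*

*Proof.* By (A.9), $\rho$ and every $u_x$ are orthogonal to $\mathcal S$. It remains to show that any $f\in\mathcal H$ orthogonal to $\mathcal S$ belongs to $\mathcal N$. Let $v_0$ be the smallest point in the support of $v$. In this proof, index the mixture densities by $\tau=v-v_0$, and write $\|q\|_\tau^2=\int q^2/p_\tau$. The Cauchy–Schwarz inequality gives
$$
\|q*\phi_s\|_{\tau+s}\le\|q\|_\tau,\tag{A.10}
$$
where $*$ denotes convolution.

**Functions with an initial value.** For $\|q\|_0<\infty$, define $f^q=(q*\phi_\tau)/p_\tau-\int q$. By (A.10), $q\mapsto f^q$ is a linear contraction into $\mathcal H$. It sends $\phi_{v_0}(\cdot-x)$ to $u_x$. These translates span a dense subspace for $\|\cdot\|_0$: if $q$ is orthogonal to all of them, the two-sided Laplace transform of $q\phi_{v_0}/p_0$ vanishes, so $q=0$. Hence $f^q\in\mathcal N$ whenever $\|q\|_0<\infty$.

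**The structure of $f$.** Orthogonality to $\mathcal S$ means that $e^{vt^2/2}\int e^{itr}fp_\tau\,dr$ is almost surely constant in $(\Gamma,v)$ for each dyadic $t$. By continuity, this holds for all $t$ outside a single null set. Uniqueness of Fourier transforms shows that $fp_\tau=q_\tau(r)$ does not depend on $\Gamma$, and that
$$
q_{\tau'}=q_\tau*\phi_{\tau'-\tau}\quad(\tau<\tau'),\qquad\int q_\tau=0,\qquad E\|q_\tau\|_\tau^2<\infty.
$$
If $\Pr[\tau=0]>0$, then $f=f^{q_0}\in\mathcal N$. Otherwise, the convolution identity defines a jointly continuous version of $q_\tau(r)$ for all $\tau>0$. An initial value need not exist, so I approximate.

**Approximation.** Fix a small $\tau_1\in(0,1]$. For $\epsilon\in(0,1]$, put $\eta=\epsilon\tau_1^2$ and
$$
q_0^\epsilon(r)=e^{-\epsilon r^2/2}q_\eta(r),\qquad q_\tau^\epsilon=q_0^\epsilon*\phi_\tau.
$$
Completing the square gives a form of the Appell transformation (Widder 1975):
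$$
q_\tau^\epsilon(ky)=k^{-1/2}e^{-\epsilon ky^2/2}q_{\tau'}(y),\qquad k=1+\epsilon\tau,\quad\tau'=\eta+\tau/k.
$$
For $0\le\tau\le\tau_1$ one has $\tau\le\tau'\le\tau+\eta$. By (A.8),
$$
\log p_{\tau'}(y)-\log p_\tau(ky)\le C\epsilon\tau_1(1+y^2),
$$
with $C$ free of $\epsilon$ and $\tau_1$. Choose $\tau_1\le1/C$. Then
$$
\|q_\tau^\epsilon\|_\tau^2=\int e^{-\epsilon ky^2}\frac{q_{\tau'}(y)^2}{p_\tau(ky)}\,dy\le e^\epsilon\|q_{\tau'}\|_{\tau'}^2.
$$
At $\tau=0$ the right side is finite, so $f^{q_0^\epsilon}\in\mathcal N$. For $0<\tau\le\tau_1$ it is at most $e^\epsilon\|q_\tau\|_\tau^2$ by (A.10).

As $\epsilon\to0$, $q_\tau^\epsilon(r)\to q_\tau(r)$ pointwise for $\tau>0$. Pointwise convergence, together with this bound on the norms, implies convergence in $L^2$:
$$
E\big[\|q_\tau^\epsilon-q_\tau\|_\tau^2\,\mathbf 1\{\tau\le\tau_1\}\big]\to0.
$$
The norm inside the expectation is nonincreasing in $\tau$ by (A.10), and $\Pr[\tau\le\tau_1]>0$. The indicator can therefore be dropped. Hence $f^{q_0^\epsilon}\to f$ in $\mathcal H$, and $f\in\mathcal N$. ∎

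**Removing the common component.** Adding the common noise in Assumption 5.i leaves the conditional mean of $X^\circ$, given the other variables, equal to its former value. It can therefore only lower (5). For fixed $\mathcal T$, it changes $\mathbf Q\Omega\mathbf Q$ by $O(1/m)$, because
$$
(e^{tsV_{jl}}-1)_{j,l}=(e^{ts\tau_n/m}-1)1_m1_m'+e^{ts\tau_n/m}\mathrm{diag}(e^{tsv_j}-1).
$$
In part (ii), an estimator can add this noise itself. Thus I may take $\tau_n=0$ throughout.

**Part (i): lower limit.** Passing to subsequences, assume that $F_m$ converges weakly to $F$ almost surely, and fix such a realization. Let $\psi$ be a finite linear combination of the generators of $\mathcal S$. Replace each $\alpha$ by the weights $m^{-1/2}\alpha(\sqrt mG_j,v_j)$, centered to sum to zero over $j$. This defines a contrast on $\mathcal T_{L_n}$ for large $n$.

By Assumption 5 and (A.9), the objective in (5) at this contrast tends to $2E[\psi\,z'\Gamma\rho]-E\psi^2$. The supremum over $\psi$ is the squared norm of the projection of $z'\Gamma\rho$ on $\mathcal S$. By Lemma A.5 this equals $z'\mathcal I_\star z$. Hence $\liminf z'\mathcal I_{L_n}z\ge z'\mathcal I_\star z$.

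**Part (i): upper limit.** Let $u=\sum_l\eta_lu_{x_l}$ be a finite combination. Let $\rho_j$ and $u_j$ be the versions of $\rho$ and $u$ formed from $(F_m,v_j)$ and evaluated at $b_j^\circ+\varepsilon_j^\circ$. For every contrast $a$, the identities (A.9), applied with $F_m$, give
$$
a'Jz=E\Big[a'X^\circ\sum_j\big(z'G_j\rho_j-m^{-1/2}u_j\big)\Big].
$$
The $u_j$ contribute nothing because the weights sum to zero at each frequency. Since $2xy-x^2\le y^2$, (5) yields
$$
z'\mathcal I_{L_n}z\le\frac1m\sum_jE\big(\sqrt m\,z'G_j\rho_j-u_j\big)^2\to E(z'\Gamma\rho-u)^2.
$$
The infimum over $u$ is $z'\mathcal I_\star z$, so $\mathcal I_{L_n}\to\mathcal I_\star$. Lemma A.3, applied at a fixed $L$ with $|\varphi_F(2^{-L})|>1/2$, shows that the limit is positive definite. Theorem 1 and Slutsky's theorem give the normal limit.

**Part (ii).** In the submodel, $K^{-1}\sum_ky_k(\theta_\star)=b-Gh+N(0,V)$ is sufficient. Fix $x_1,\dots,x_d$ such that the entries of $\mathbf u=(u_{x_1},\dots,u_{x_d})'$ are linearly independent. Let $\nu$ place masses $\eta\in[0,\infty)^d$ on these points. The coordinates of the sufficient statistic are independent, with densities $p_{v_j,\zeta}(\cdot+G_j'h)$, where
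$$
p_{v,\zeta}=p_v(1+\zeta'\mathbf u),\qquad\zeta=\eta/\sqrt m.
$$

Use the fourth-moment bounds and the inequality $|\sqrt{1+y}-1-y/2|\le y^2/2$. They show that $\sqrt{p_{v,\zeta}}=\sqrt{p_v}(1+\zeta'\mathbf u/2)+O(\|\zeta\|^2)$ in $L^2(dr)$. The maps $v\mapsto u_x\sqrt{p_v}$ and $v\mapsto\partial_r\sqrt{p_v}=-\rho\sqrt{p_v}/2$ are continuous into $L^2(dr)$. Translation is therefore uniformly continuous on their compact ranges. Consequently, uniformly in $v$,
$$
\sqrt{p_{v,\zeta}(\cdot+w)}=\sqrt{p_v}\,\{1+(\zeta'\mathbf u-w\rho)/2\}+o(\|\zeta\|+|w|)\quad\text{in }L^2(dr).
$$
The squared remainders sum over $j$ to $o(1)$. The scores satisfy Lyapunov's condition because $\gamma_n\to0$. Hence the model is locally asymptotically normal in $(h,\eta)$, with information matrix $\mathbb J=\mathrm{Var}\{(-\Gamma'\rho,\mathbf u')'\}$. This matrix is nonsingular because $\mathcal I_\star$ is.

I now apply the asymptotic minimax theorem (Le Cam 1986, Chapter 7). It states that, on each finite parameter set, the limiting minimax risk of weakly convergent experiments is at least that of the limit experiment. Here the limit is a single observation from $N((h',\eta')',\mathbb J^{-1})$, with $(h,\eta)\in\mathbb R^p\times[0,\infty)^d$.

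Every finite subset of $\mathbb R^{p+d}$ can be translated into this parameter set without changing its minimax risk. The supremum over finite sets is therefore the unrestricted Gaussian minimax risk $E\,\ell(N(0,\mathcal I_{(d)}^{-1}))$. In this expression, $\mathcal I_{(d)}$ is the variance of the residual from projecting $\Gamma\rho$ on $\mathbf u$. The points $x_l$ can be chosen to make $\mathcal I_{(d)}$ arbitrarily close to $\mathcal I_\star$. ∎

## B Verifying asymptotic assumptions

### Assumption 3 under Kline's conditions

Assumption 3.i is imposed directly in Kline's Assumption 2.ii and Corollary 1(ii). At bounded $\sigma^2$, his Assumption 5 bounds the eigenvalues of $V_{EB}$ above and below. By (1), the same holds for $G'QG$.

His Assumption 5 also makes the columns of the EB sensitivity matrix $\Lambda_{EB}$ uniformly small. The first-order condition for (1) reads
$$
QG=-Q(V+\sigma^2I_m)\Lambda_{EB}'V_{EB}^{-1}.
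$$
The row-sum bound then makes the rows of $QG$ uniformly small.

Let $\bar G'$ be the average row of $G$ and $M$ his residual maker. Then $0=MG=MQG+M1_m\bar G'$. His Assumptions 2.v and 2.vi say that $\|M\|=O(1)$ and that $\|M1_m\|^2$ is of exact order $m$. Hence $\|\bar G\|=O(m^{-1/2})$, and Assumption 3.ii follows.

### Example 1 and proof of Corollary 1

Put $x_n=n/(m\log n)\to\infty$. Both $K/\log n$ and $n/(mK)$ are of order $x_n^{1/2}$, and $K_0/K$ is of order $x_n^{-1/6}$.

**Sampling and design.** The function $g$ is affine. The coordinates of $e_k(\theta)$ are independent. Each is a standardized difference in centered means of $U-(\theta-\theta_0)D$. Their fourth moments are bounded, which by independence bounds the fourth moment of every unit linear combination.

Let $n_{jz}$ be the cell sizes and $v_j=(n/m)\sum_{z=0,1}\mathrm{Var}_{jz}(U)/n_{jz}$. Then $\mathrm{Var}(e_{kj})=v_j+O(mK/n)$, and the $v_j$ are bounded above and away from zero. The first stages are bounded, so $\gamma_n=O(m^{-1/2})$. Assumptions 2, 3, and 5.i follow.

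**First stage.** Let $-\sqrt m\,\hat G_j$ be the median of means of the pilot values $\hat\pi_{kj}$. Let $\hat V(\theta)$ be diagonal. Its $j$th entry is the median of means of $\{y_{kj}(\theta)-y_{k'j}(\theta)\}^2/(2K)$ over disjoint pairs $(k,k')$ of pilot batches. The differences cancel $b_j$, so neither estimate depends on $b$.

By (A.3), with probability at least $1-2/n$ and for all $j$,
$$
\sqrt m\,|\hat G_j-G_j|+|\hat V_{jj}(\theta)-v_j|\le C\big(\sqrt{\log n/K_0}+mK/n+|\theta-\theta_0|\big).
$$
This proves Assumption 4.i.

**Preliminary estimate.** Let $\hat\jmath$ maximize $|\hat G_j|$. Let $\check\theta$ be the Wald ratio in stratum $\hat\jmath$, computed from the main batches. With probability tending to one, $|\pi_{\hat\jmath}|$ is bounded away from zero. The index $\hat\jmath$ is independent of $b$ and of the main batches, so $b_{\hat\jmath}=O_p(1)$ and $\check\theta-\theta_0=O_p(\sqrt{m/n})$.

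Take $\delta_n=\sqrt{m\log m/n}\to0$. Then $\gamma_n\log(\sqrt n\delta_n)=O(\log m/\sqrt m)\to0$, and Proposition 1 supplies a $\sqrt n$-consistent $\tilde\theta$. This proves Corollary 1. ∎

### Example 2

Assumption 2.i follows from the Lipschitz Jacobian, and $e_k(\theta)$ does not depend on $\theta$. Its variance is $V\{1+O(K/n)\}$. For unit $u$, $E(u'U_i)^4\le Cm\,u'Vu$. Therefore $E(u'e_k)^4\le C(1+mK/n)\le C$.

Take $\hat G(\theta)=-\nabla f(\theta)$, and let $\hat V$ be the sample covariance of the pilot observations. Neither depends on $b$. The pilot sample size $n_0$ is of order $nx_n^{-1/6}$. For i.i.d. vectors with bounded covariance and squared norm $O(m)$, the matrix Bernstein inequality (Tropp 2012) gives
$$
\|\hat V-V\|=O_p\Big(\sqrt{\frac{m\log m}{n_0}}+\frac{m\log m}{n_0}\Big).
$$
Since $m\log m/n_0=O(x_n^{-5/6})\to0$, Assumption 4.i holds.
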